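# Crowdsourced Density Estimation When Workers Do Not Agree on Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation from tasks in which a worker picks the outlier among three items, without assuming that the answers come from one distance function. Each task goes to an independently drawn anonymous worker. The distribution of the answer is unknown and subject to two conditions: it is unchanged when the triple is reflected in a point of the hidden feature space, and a very remote item is the most likely answer by a fixed margin. For example, every worker may use a different norm.

For a $\beta$-Hölder density that is bounded away from zero on a convex body in $\mathbb R^d$, we show that $N$ adaptively chosen tasks give the density at interior points, up to a common factor, with error $N^{-\beta/(2\beta+d)+\epsilon}$ for any $\epsilon>0$. The exponent is optimal, and is the same as for $N$ items with known coordinates. Density ratios can be estimated at this rate without knowing $d$ or $\beta$. In the same setting, the answers determine the distribution up to an affine map, and no further.

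## Introduction

Ukkonen, Derakhshan, and Heikinheimo (2015) proposed to measure how common an item is by estimating density from relative similarity judgements. Their estimator TDE2 uses two human intelligence tasks (HITs). One compares two pairs of items. The other, due to Heikinheimo and Ukkonen (2013), asks for the outlier among three items. They assumed correct and consistent answers, and asked for error bounds and for cheaper evaluation of the estimate. They also raised the broader question of how much relative distances can express.

A crowd, however, need not have a distance function at all. When comparing galaxies, one worker may care mostly about colour and another mostly about shape. Voting does not repair this. Take three workers who use weighted $\ell_1$ norms on $\mathbb R^3$ with weights $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$. The majority names $e_2$ as the outlier of $(0,e_1,e_2)$, names $e_3$ in $(0,e_2,e_3)$, and names $e_1$ in $(0,e_3,e_1)$. So $e_1$ is closer to the origin than $e_2$, which is closer than $e_3$, which is closer than $e_1$. Yet the three workers agree on density, because all norms define the same volume up to a factor. Can this density be extracted from their pooled answers, and at what cost?

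The guarantees we know of rest on a single underlying distance. Kleindessner and von Luxburg (2014) and Arias-Castro (2017) showed that error-free Euclidean comparisons determine a dense sample up to a similarity transformation. Jain, Jamieson, and Nowak (2016) allow noise with a known link function. Huang, Jiradilok, and Mossel (2026) treat noisy pairwise measurements whose mean is a monotone function of one metric. Density can also be estimated from unweighted Euclidean neighbourhood graphs (von Luxburg and Alamgir 2013; Hashimoto, Sun, and Jaakkola 2015). Methods for several notions of similarity (Carroll and Chang 1970; Amid and Ukkonen 2015) fit a specified model of the disagreement. Here we fit no model of the workers.

### Our contributions

We use only the three-item outlier task. We assume a Hölder density that is bounded away from zero on a convex body. The crowd must be invariant under point reflections and tend to recognise obvious outliers.

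1. We give an estimator that attains the classical minimax exponent at interior points, provided obvious outliers are recognised by a fixed margin. We also bound its error when the margin decays polynomially for very similar items (Theorem 1, Proposition 1).
2. For a fixed margin, we show that density ratios can be estimated with the same exponent when the dimension and the smoothness are unknown (Corollary 1).
3. We determine the expressive power of the answers: they identify the distribution exactly up to affine maps (Theorem 2).

### High-level overview of the proposed method

The difficulty is to compare distant items $u$ and $v$. Counting their neighbours is useful only if the two neighbourhoods have equal volume, and the crowd provides no common unit of length.

We use the reflection that exchanges $u$ and $v$. A neighbourhood of $u$ that is defined through the crowd has a mirror image around $v$, and the two have equal volume whatever their shape. To make the neighbourhoods small we need auxiliary items, and these break the symmetry because they come from a non-uniform density. Our main tool, the *mirror test*, uses the auxiliary items in such a way that their density has an arbitrarily small effect.

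The test turns density ratios at one scale into ratios at a scale $M$ times larger. The error grows by a factor of at most 8, however large the constant $M$ is. Hence the loss over all scales is an arbitrarily small power of $N$. For smooth densities we alternate this procedure with a smoothing step based on a random walk.

## Crowds without a common distance

### Basic definitions

Write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Let $\mathcal F(d,\beta,A)$ be the class of densities $p$ with the following properties.

- The support $\Omega\subset\mathbb R^d$ is compact and convex, has diameter at most 1, and contains a ball of radius $1/A$.
- On $\Omega$ we have $1/A\le p\le A$.
- The derivatives of $p$ up to order $k=\lceil\beta\rceil-1$ are bounded by $A$, and those of order $k$ are $(\beta-k)$-Hölder with constant $A$.

The support is unknown. Let $\operatorname{dep}(x)$ be the distance from $x$ to its complement, and let $\Omega_\rho=\{x:\operatorname{dep}(x)\ge\rho\}$. This set is convex. Since $x+r(\Omega-x)\subset\Omega\cap B(x,r)$, there are constants $c,C>0$ such that
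$$cr^d\le\int_{B(x,r)}p\le Cr^d\qquad(x\in\Omega,\ 0<r\le1).\tag{1}$$

An algorithm can draw items iid. from $p$ but cannot see their coordinates. It adaptively submits HITs, each an ordered triple of not necessarily distinct items. A *crowd* is a Borel function $R=(R_1,R_2,R_3)$ from $(\mathbb R^d)^3$ to probability vectors. The HIT $(x_1,x_2,x_3)$ names $x_i$ with probability $R_i(x_1,x_2,x_3)$, independently of other HITs. We make two assumptions, with parameters $\kappa\ge3$, $\gamma>0$ and $s\ge0$.

**(A1)** $R(a-x_1,a-x_2,a-x_3)=R(x_1,x_2,x_3)$ for all $a\in\mathbb R^d$.

**(A2)** Let $\{i,j,k\}=\{1,2,3\}$. If $|x_i-x_j|>\kappa|x_j-x_k|$, then
$$R_i-\max\{R_j,R_k\}\ge\gamma\min\{1,|x_i-x_j|\}^s.$$

In (A2) we call $x_i$ an *obvious outlier*. The case $s=0$ is a fixed margin. Two reflections compose to a translation, so (A1) implies translation invariance. We assume no continuity, monotonicity, or invariance under rotations or scalings.

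### Examples

Condition (A1) holds whenever a worker's judgement depends only on the differences between the items, taken up to sign.

Suppose that each worker has a private norm, drawn from an arbitrary distribution, and names the item opposite the shortest side. Any fraction below 1 of the workers may instead answer uniformly at random. For some $D$, at least 90% of the norms vary by a factor of at most $D$ on the unit sphere. Thus (A2) holds with $\kappa=D+2$ and $s=0$.

Suppose instead that a worker names $x_i$ with probability proportional to $\exp(-\|x_j-x_k\|^s)$, where $s>0$ and the private norms are uniformly equivalent to $|\cdot|$. Very similar items are now hard to tell apart, and (A2) holds with this $s$.

Neither assumption can simply be dropped. Uniformly random answers satisfy (A1) and carry no information. If $T$ is a diffeomorphism that is the identity outside a ball in $\Omega$, then $R\circ T^{-1}$ still satisfies (A2) with other constants. It gives the same answers on the image of $p$ as $R$ gives on $p$.

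### Main results

**Theorem 1.** *Fix $d,\beta,A,\kappa,\gamma,s$ and $\epsilon,\rho>0$. For all large $N$ there is an algorithm that builds an estimator $\hat p$ from at most $N$ HITs and has the following property. For every $p\in\mathcal F(d,\beta,A)$ and every crowd satisfying (A1) and (A2), there is a random $c^*>0$ such that for each $x\in\Omega_\rho$,*
$$\Pr\left[\left|\log\frac{\hat p(x)}{c^*p(x)}\right|>N^{-\frac{\beta}{2\beta+d+2s}+\epsilon}\right]\le N^{-2}.$$
*Evaluating $\hat p(x)$ takes at most $\min\{N,N^{\alpha+\epsilon}\}$ further HITs, where*
$$\alpha=\frac{2\max\{\beta-1,0\}+2s}{2\beta+d+2s}.$$
*If $s=0$ and $\beta\le1$, it takes $(\log N)^{O(1)}$ HITs.*

By comparison, TDE2 spends one HIT per data item on each evaluation. For $s=0$ the error exponent cannot be improved, by the classical lower bound (Stone 1980), which takes the following form here.

**Proposition 1.** *Let $A$ be large enough in terms of $d$ and $\beta$, and fix any crowd. For each $N$ there are two densities in $\mathcal F(d,\beta,A)$ with a common support, and points $x,y\in\Omega_{1/4}$, with the following property. Under one of the two, any given estimate of $\log(p(x)/p(y))$ from $N$ HITs has error at least $cN^{-\beta/(2\beta+d)}$ with probability at least $1/4$. Here $c>0$ depends only on $d$ and $\beta$.*

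The parameters of the model need not be known.

**Corollary 1.** *There is a single algorithm that is given only $N$ and two items $x,y$, uses at most $N$ HITs, and has the following property. Let $p$ belong to any class $\mathcal F(d,\beta,A)$, let $x,y$ be interior points of $\Omega$, and let the crowd satisfy (A1) and (A2) with $s=0$. Then for every $\epsilon>0$ the algorithm estimates $\log(p(x)/p(y))$ to within $N^{-\beta/(2\beta+d)+\epsilon}$, with probability tending to 1.*

Finally, we describe everything that the answers reveal about $p$. Let (A2′) be the weakening of (A2) that only requires $R_i>\max\{R_j,R_k\}$, for some $\kappa$.

**Theorem 2.** *Let $p\in\mathcal F(d,\beta,A)$ and $p'\in\mathcal F(d',\beta',A')$, and let $R$ satisfy (A1) and (A2′). The following are equivalent.*

1. *There is a crowd $R'$ satisfying (A1) and (A2′) such that every finite list of HITs on iid. items has the same distribution of answers under $(p,R)$ and $(p',R')$.*
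2. *We have $d=d'$, and $p'$ is the image of $p$ under an invertible affine map.*

Thus for $d\ge2$ the answers do not in general say which of two items is closer to a third, but they do determine all density ratios. This is a counterpart, for an unknown crowd, of the uniqueness theorems for ordinal embedding cited above.

The next two sections describe the estimator. The proofs of the four results are completed in the Appendix.

## The mirror test

### Preliminary definitions

Fix $\eta\in(0,1/4]$, small in terms of the parameters of Theorem 1. In particular, let $\eta<\beta$, and let $\eta<\beta-1$ if $\beta>1$. Put
$$h=N^{-1/(2\beta+(1+3\eta)(d+2s))},\qquad b=h^{1+2\eta},\qquad L=\lceil\log^2N\rceil.\tag{2}$$
Here $h$ is a bandwidth and $b$ is a slightly finer resolution.

Throughout, $N$ is large. Constants $c,C$ may depend on all fixed parameters, while $C_0,\dots,C_4\ge1$ depend only on $d,A,\kappa$. The notation $\tilde O$ hides fixed powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$, uniformly over densities and crowds. Polynomially many such events hold simultaneously w.o.p.

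Let $\delta(x,y)=\max\{|x-y|,b/L\}$. A *question* is a HIT repeated $\lceil L(L/b)^{2s}\rceil$ times. Its answer is the most frequent response, with ties broken by position.

If $\delta(x,z)>\kappa\delta(x,y)$, then by (A2) and Hoeffding's inequality a question on $x,y,z$ fails to name $z$ with probability at most $2\exp(-\gamma^2L/2)$. We analyse the ideal crowd in which these failures never occur and all other questions are unchanged. Over polynomially many questions it can be coupled with the real crowd w.o.p. It has three properties, the last two for any order of presentation.

**(Q1)** The distribution of an answer is invariant under point reflections and translations.

**(Q2)** If $\delta(x,z)>\kappa\delta(x,y)$, then $z$ is named.

**(Q3)** If $z$ is named, then $\delta(x,y)\le\kappa\delta(x,z)$ and $\delta(x,y)\le\kappa\delta(y,z)$.

Property (Q3) follows from (Q2), since otherwise $y$ or $x$ would be named.

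### Ladders

Let $u,v$ be items, and suppose that we can sample from a density $f$. Fix integers $m$ and $q$. An *attempt* at $u$ with *foot* $w$ draws $z_1,\dots,z_{m-1}$ from $f$, sets $z_0=w$ and $z_m=v$, and asks $(u,z_i,z_j)$ for all $i<j$. It succeeds if $z_j$ is named every time. The items then form a ladder that leads away from $u$.

The *score* of $u$ is computed as follows.

1. Draw a foot $w$ from $f$.
2. Make $2^q$ independent attempts with this foot.
3. Return the fraction of $t\in\{1,\dots,q\}$ for which one of the first $2^t$ attempts succeeded.

Let $\mu_u$ be the expected score, and define $\mu_v$ by exchanging $u$ and $v$. The score depends on the logarithm of the waiting time for a ladder, which makes it insensitive to the density of the auxiliary items.

**Proposition 2.** *Fix $H\ge1$ and $c_0>0$, and let $m=\lceil(2\kappa^3H+1)^d\rceil$. Let $\ell=|u-v|\ge b$ and $U=B(u,\kappa\ell)\cup B(v,\kappa\ell)$. Suppose that $f\ge c_0\ell^{-d}$ on $U$ and that $\log f$ varies by at most $\omega$ on $U$. Suppose also that, for numbers $g_u,g_v,e$,*
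$$|\log f-g_u|\le e\ \text{ on }B(u,\ell/H),\qquad|\log f-g_v|\le e\ \text{ on }B(v,\ell/H).$$
*Then $\mu_u,\mu_v\ge1/C_H$ and*
$$\left|\log\frac{\mu_v}{\mu_u}-(g_v-g_u)\right|\le2e+\frac{C_H\,\omega}{q},$$
*where $C_H$ depends on $d,\kappa,H,c_0$ but not on $q$.*

*Proof.* Let $\Lambda_u(w)$ be the success probability of one attempt at $u$ with foot $w$.

*A ladder has its foot near $u$.* By (Q3), success implies
$$\delta(u,z_i)\le\kappa\delta(u,z_j),\qquad\delta(u,z_i)\le\kappa\delta(z_i,z_j)\qquad(i<j).$$
Taking $j=m$ shows that all $z_i$ lie in $B(u,\kappa\ell)$. Suppose that $|u-w|>\ell/H$. Then $\delta(u,z_i)\ge\ell/(\kappa H)$ for all $i$, so $\delta(z_i,z_j)\ge\ell/(\kappa^2H)>b/L$. We obtain $m+1$ points of $B(u,\kappa\ell)$ at mutual distances at least $\ell/(\kappa^2H)$. By comparing volumes, at most $(2\kappa^3H+1)^d$ such points exist. Hence $\Lambda_u$ vanishes outside $B(u,\ell/H)$.

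*Ladders are not rare.* By (Q2), an attempt certainly succeeds if
$$\ell(3\kappa)^{i-m}\le|u-z_i|\le2\ell(3\kappa)^{i-m}\qquad(0\le i<m),\tag{3}$$
because these distances exceed $b/L$ for large $N$. Each of these shells, and each corresponding shell around $v$, has at least constant probability under $f$.

*The score is insensitive.* Given the foot $w$, the expected score is $\psi(\Lambda_u(w))$, where
$$\psi(\pi)=\frac1q\sum_{t=1}^q\left(1-(1-\pi)^{2^t}\right)\ge\pi.$$
Grouping a geometric series into the blocks $2^{t-1}<n\le2^t$ gives
$$\pi\psi'(\pi)=\frac1q\sum_{t=1}^q2^t\pi(1-\pi)^{2^t-1}\le\frac2q\sum_{n\ge1}\pi(1-\pi)^{n-1}\le\frac2q.\tag{4}$$

Let $\sigma z=u+v-z$. Let $\Gamma(w,z)$ be the success probability of an attempt at $u$, given all its items. By (Q1),
$$\Lambda_u(w)=\int\Gamma(w,z)\prod_if(z_i)\,dz,\qquad\Lambda_v(\sigma w)=\int\Gamma(w,z)\prod_if(\sigma z_i)\,dz.$$
Wherever $\Gamma>0$, both $z_i$ and $\sigma z_i$ lie in $U$. So the two integrals either both vanish or have logarithms within $m\omega$ of each other. By (4),
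$$|\psi(\Lambda_u(w))-\psi(\Lambda_v(\sigma w))|\le2m\omega/q.$$

Put $\mu'=\int\psi(\Lambda_v(\sigma w))f(w)\,dw$. Then $|\mu_u-\mu'|\le2m\omega/q$. By (3) and $\psi(\pi)\ge\pi$, each of $\mu_u,\mu_v,\mu'$ is at least a constant that does not depend on $q$. Therefore $|\log(\mu'/\mu_u)|\le C_H\omega/q$.

Finally, $\mu_v=\int\psi(\Lambda_v(\sigma w))f(\sigma w)\,dw$, and the integrand vanishes outside $B(u,\ell/H)$. Hence $\log(\mu_v/\mu')$ is within $2e$ of $g_v-g_u$. $\square$

## MDE: A mirror density estimator

### Finding nearby items without distances

We first need a rough search structure. Ours follows navigating nets (Krauthgamer and Lee 2004) and their comparison-based versions (Lifshits and Zhang 2009). Imprecise answers are handled by tournaments, as in Ajtai et al. (2009).

**Proposition 3.** *With $\tilde O(b^{-d})$ questions we can construct a set $\mathcal D$ of $\tilde O(b^{-d})$ items, called landmarks, a graph on $\mathcal D$, and a procedure $\operatorname{loc}$, such that w.o.p.:*

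1. *Every point of $\Omega$ is within distance $b$ of a landmark.*
2. *Landmarks within distance $3b$ are adjacent, and adjacent landmarks are within distance $C_0b$.*
3. *For every $x\in\Omega$, every run of $\operatorname{loc}(x)$ asks $\tilde O(1)$ questions and returns a landmark within distance $C_0b$ of $x$.*

*Proof.* See Appendix. $\square$

We condition on this event from now on. Let $\operatorname{hop}$ denote distance in the graph. Following a segment in steps of length at most $b$ gives the first of the inequalities
$$\operatorname{hop}(a,a')\le\frac{|a-a'|}{b}+1,\qquad|a-a'|\le C_0b\operatorname{hop}(a,a').\tag{5}$$

The mirror test is not valid near the boundary of $\Omega$, so we must recognise the boundary. This is the only step that assigns coordinates, and it does so roughly and for a bounded number of landmarks.

**Proposition 4.** *For every fixed $\tau\in(0,1)$ we can compute from the graph numbers $\widehat{\operatorname{dep}}(a)$ such that, for all $a\in\mathcal D$,*
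$$\operatorname{dep}(a)\le C_1\big(\widehat{\operatorname{dep}}(a)+\tau\big),\qquad\widehat{\operatorname{dep}}(a)\le C_1\big(\operatorname{dep}(a)+\tau\big).$$

*Proof.* See Appendix. $\square$

### Results for rough densities

Applying the mirror test at increasing scales gives a procedure that we call *calibration*. It estimates a density throughout the interior almost as accurately as that density is constant at scale $b$.

**Proposition 5.** *Let $\rho>0$ be a sufficiently small constant, and let $h^\beta\le\zeta\le h^\eta$. Let $f$ be a density on $\Omega$ with $1/A'\le f\le A'$ for a constant $A'$. Suppose that*
$$|\log f(x)-\log f(y)|\le\zeta\qquad(x,y\in\Omega_\rho,\ |x-y|\le b).$$
*With $\tilde O(b^{-d}h^{-2\beta})$ questions and samples from $f$, we can compute a table $F:\mathcal D\to\mathbb R$ and a landmark $o\in\Omega_\rho$ such that w.o.p.*
$$\left|F(a)-\log\frac{f(a)}{f(o)}\right|\le h^{-\eta/2}\zeta\qquad(a\in\mathcal D\cap\Omega_{C_2\rho}).$$

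*Proof.* See Appendix. $\square$

For $\beta\le1$ this completes the construction. We calibrate $f=p$ with $\zeta=h^\beta$ and set $\hat p(x)=\exp F(\operatorname{loc}(x))$.

### Generalisation to smoother densities

Let $\beta>1$. We have no coordinates in which to fit polynomials, so we build a high-order kernel from a random walk. If the items are thinned to a nearly uniform density, the steps of the walk are nearly translation invariant. We need not know their distribution.

A *weight* is a randomised procedure $W$ that maps an item to $[1/(4A^2),4A^2]$, with independent results in different calls. All weights below are clipped to this interval. We call $W$ *$(\xi,\rho)$-accurate with constant $\lambda$* if for all $x\in\Omega_\rho$,
$$|\mathrm EW(x)-\lambda/p(x)|\le\xi,\qquad\text{and always}\quad|W(x)-\lambda/p(x)|=\tilde O(h).$$

The procedure $\operatorname{near}(x)$ returns those items $y$ of a fresh Poisson sample of intensity $h^{-d}p$ for which $\operatorname{hop}(\operatorname{loc}(x),\operatorname{loc}(y))\le2Lh/b$. By (5), it returns all sample items in $B(x,Lh)$ and none outside $B(x,CLh)$. The proof of Theorem 1 shows how to implement it cheaply.

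Given a weight $W$, one *step* from $x$ proceeds as follows.

1. Call $\operatorname{near}(x)$, and keep each item $y$ with probability $W(y)/(4A^2)$.
2. Call a kept item $y$ a *partner* if the question $(x,y,z)$ names $z$ for every other kept item $z$.
3. Move to a uniformly random partner, or stay at $x$ if there is none.

Let $r=\lceil\beta\rceil$, and let $Y_k$ be the position after $kL$ steps from $x$. Define
$$W'(x)=\sum_{k=1}^r(-1)^{k+1}\binom rkW(Y_k).\tag{6}$$
The coefficients are those of iterated twicing (Stuetzle and Mittal 1979). By thinning $p$ we can sample from the density $f\propto p\cdot\mathrm EW'$. We calibrate this density and put
$$W^+(x)=W'(x)\exp\big(-F(\operatorname{loc}(x))\big).$$

**Proposition 6.** *Let $\rho>0$ be a sufficiently small constant, and let $h^{\beta-2\eta}\le\xi\le h$. Let $W$ be $(\xi,\rho)$-accurate with constant $\lambda\in[1/(2A),2A]$. Calibrate on $\Omega_{2\rho}$ with $\zeta=\xi h^{7\eta/4}$. Then w.o.p. $W^+$ is $(\xi h^\eta,3C_2\rho)$-accurate with constant $\lambda+\tilde O(h)$.*

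*Proof.* See Appendix. $\square$

MDE repeats this improvement a bounded number of times. Its estimate at $x$ is the reciprocal of an average of calls to the final weight.

## Conclusions

In the model studied here, density can be estimated although the workers share no distance function. When obvious outliers are recognised by a fixed margin, disagreement among workers does not change the minimax exponent. The answers determine exactly the affine structure of the distribution.

The results are asymptotic. The constants in the mirror test are very large, and we have not run experiments. We do not know whether the factor $N^\epsilon$ can be removed, whether the exponent is optimal for $s>0$, or whether the same accuracy is possible up to the boundary.

## Appendix

### Proof of Proposition 1

Let $\Omega$ be a ball of radius $1/2$ with centre $x$, and let $|y-x|=1/4$. Let $p_0$ be uniform on $\Omega$. Choose a smooth function $\chi$ supported in the unit ball, with $\int\chi=0$ and $\chi(0)=1$. Put
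$$p_1=p_0\big(1+t^\beta\chi((\cdot-x)/t)\big),\qquad t=c'N^{-1/(2\beta+d)},$$
where $c'$ is small. Both densities belong to the class, and their values of $\log(p(x)/p(y))$ differ by at least $t^\beta/2$.

At most $3N$ sampled items ever appear in a HIT, so the algorithm can be simulated from $3N$ iid. points. The Kullback–Leibler divergence between the two samples is at most $CNt^{2\beta+d}\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of the two. An estimate with error below $t^\beta/4$ would identify the density. $\square$

### Proof of Proposition 3

Let $K\ge3$ be a constant chosen below. Put $r_i=K^{I-i}b$ for $0\le i\le I$, where $I$ is such that $1/K<r_0\le1$. Draw a set $\mathcal D_i$ of $\lceil Lr_i^{-d}\rceil$ items for each $i$.

Apply (1) and Chernoff bounds to balls of dyadic radii centred on an $r_i/4$-net of $\Omega$. It follows that w.o.p., for all $i$ and all $x\in\Omega$,
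$$c'L(t/r_i)^d\le|\mathcal D_i\cap B(x,t)|\le C'L(t/r_i)^d.\tag{7}$$
The upper bound holds for $t\ge r_i$ and the lower bound for $r_i\le t\le1$. The constants do not depend on $K$. Choose $K$ with $c'K^d>C'(3\kappa)^d$.

We compute shortlists $S_i(x)\subset\mathcal D_i$ that always satisfy
$$\mathcal D_i\cap B(x,3r_i)\subset S_i(x)\subset B(x,\kappa Kr_i).\tag{8}$$
Start with $S_0(x)=\mathcal D_0$. Once level $i$ is available, compute $S_i(y)$ once for every $y\in\mathcal D_{i+1}$, and record $y$ as a child of each member of $S_i(y)$.

To compute $S_{i+1}(x)$, take the children of the members of $S_i(x)$ as candidates. By (7) and (8) there are $O(L^2)$ of them. They include all of $\mathcal D_{i+1}\cap B(x,r_i)$, because these items are children of any member of $\mathcal D_i\cap B(x,r_i)$. Ask $(x,y,z)$ once for every unordered pair of candidates. Keep the candidates that are named at most $C'L(3\kappa)^d$ times.

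By (Q3), a candidate in $B(x,3r_{i+1})$ can be named only against opponents in $B(x,3\kappa r_{i+1})$. So it is kept, by (7). By (Q2), a candidate outside $B(x,\kappa r_i)$ is named against every candidate in $B(x,r_i)$. There are at least $c'LK^d$ of those, so it is discarded. This proves (8) at level $i+1$.

Let $\mathcal D=\mathcal D_I$, let $\operatorname{loc}(x)$ be the first member of $S_I(x)$, and join each landmark $a$ to the members of $S_I(a)$. There are $O(\log N)$ levels, so a call asks $\tilde O(1)$ questions. All claims follow with $C_0=\kappa K$. $\square$

### Proof of Proposition 4

Choose a maximal set $\mathcal D^*\subset\mathcal D$ with $b\operatorname{hop}(a,a')>\tau$ for distinct members. By (5), it has bounded size, is $2C_0\tau$-dense in $\Omega$, and satisfies
$$\tfrac12b\operatorname{hop}(a,a')\le|a-a'|\le C_0b\operatorname{hop}(a,a').$$
Find any map $\iota:\mathcal D^*\to\mathbb R^d$ whose values satisfy the same inequalities and are $2C_0\tau$-dense in their convex hull $\Omega'$. The true positions show that such a map exists. It is a $2C_0$-bi-Lipschitz bijection between $2C_0\tau$-dense subsets of the convex sets $\Omega$ and $\Omega'$.

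Let $\operatorname{dep}'$ denote depth in $\Omega'$. In this proof $C$ depends only on $C_0$. We claim that
$$\operatorname{dep}'(\iota a)\ge\operatorname{dep}(a)/(2C_0)-C\tau\qquad(a\in\mathcal D^*).\tag{9}$$

Take a continuous partition of unity $(\chi_a)$ on $\Omega$, subordinate to the open balls of radius $3C_0\tau$ around $\mathcal D^*$. Put $G(x)=\sum_a\chi_a(x)\iota a\in\Omega'$. Then $|G(x)-\iota a|\le C\tau$ whenever $|x-a|\le3C_0\tau$. Consequently
$$|G(x)-G(y)|\ge|x-y|/(2C_0)-C\tau\qquad(x,y\in\Omega).$$

Let $t=\operatorname{dep}(a)$. We may assume that $t'=t/(2C_0)-C\tau$ is positive. As in the standard proof of invariance of domain, consider
$$G_\vartheta(z)=G\Big(a+\frac{z}{1+\vartheta}\Big)-G\Big(a-\frac{\vartheta z}{1+\vartheta}\Big),\qquad|z|\le t,\quad0\le\vartheta\le1.$$
On the sphere $|z|=t$ we have $|G_\vartheta(z)|\ge t'$, and $G_1$ is odd. Borsuk's theorem states that a continuous odd map of a ball in $\mathbb R^d$ to $\mathbb R^d$, with no zero on the boundary, has odd degree at $0$ (Deimling 1985, §4).

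By homotopy invariance, $G_0=G(a+\cdot)-G(a)$ has nonzero degree at every point of norm below $t'$. Thus $\Omega'$ contains the open ball of radius $t'$ around $G(a)$, which proves (9). The same argument applies with $\Omega$ and $\Omega'$ exchanged.

For $a\in\mathcal D$, let $a^*$ be a member of $\mathcal D^*$ nearest to it in the graph, and put $\widehat{\operatorname{dep}}(a)=\operatorname{dep}'(\iota a^*)$. Since $|a-a^*|\le C_0\tau$, both inequalities follow. $\square$

### Proof of Proposition 5

Let $g=\log f$. By convexity,
$$|g(x)-g(y)|\le(1+|x-y|/b)\zeta\qquad(x,y\in\Omega_\rho).\tag{10}$$
Fix an integer $M\ge8^{6/\eta}$, and put
$$n_j=\lceil2C_0+2\rceil M^j,\qquad e_j=8^j(C_0n_0+1)\zeta,$$
$$C_3=\lceil2(\kappa+1)C_0+1\rceil,\qquad C_4=2C_0(C_3+1).$$
Let $J$ be the largest integer with $C_4n_Jb\le\rho$. Since $M^J\le1/b\le h^{-3/2}$, we have
$$e_J\le Ch^{-\eta/4}\zeta=o(1).\tag{11}$$

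For $j=0,\dots,J$ we compute numbers $\Delta_j(a,a')$ for all landmarks with $\operatorname{hop}(a,a')\le n_j$, such that w.o.p.
$$|\Delta_j(a,a')-(g(a')-g(a))|\le e_j\quad\text{if }\operatorname{dep}(a)\ge\rho+C_4n_jb.\tag{12}$$
By (5) and (10) we can take $\Delta_0=0$. Suppose that (12) holds for some $j<J$, and write $n=n_j$.

**The pairs to be tested.** Choose a maximal set of landmarks at mutual graph distances greater than $n$, and call them centres. For each ordered pair of centres with $\operatorname{hop}(u,v)\le(M+2)n$ we compute an estimate $\Theta(u,v)$ of $g(v)-g(u)$. Distinct centres are at distance at least $nb$, so there are $O(b^{-d})$ pairs.

Let $V$ be the set of landmarks within graph distance $C_3Mn$ of $u$. Call the pair *valid* if
$$\operatorname{dep}(u)\ge\rho+(C_4-C_0)Mnb.$$
In that case every member of $V$ has depth at least $\rho+C_4Mnb/2\ge\rho+C_4nb$, so (12) applies throughout $V$. We show that $\Theta$ has error at most $6e_j$ on valid pairs. The algorithm treats all pairs alike, and returns 0 if a computation below cannot be completed.

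If $\operatorname{hop}(u,v)\le2n$, a sum of two values of $\Delta_j$ suffices. Otherwise $\ell=|u-v|$ satisfies $2nb\le\ell\le2C_0Mnb$. For a valid pair, the set $U$ of Proposition 2 lies in $\Omega_\rho$. By (5), $\operatorname{loc}(x)\in V$ for every $x\in U$.

**A first approximation.** For $a\in V$, let $\theta(a)$ be a sum of at most $C_3M$ values of $\Delta_j$ along a shortest path from $u$ to $a$. When $\operatorname{hop}(u,a)\le n$, use the single value $\Delta_j(u,a)$. When $0<\operatorname{hop}(v,a)\le n$, use $\theta(v)+\Delta_j(v,a)$ instead. These two cases are disjoint. By (12),
$$|\theta(a)-(g(a)-g(u))|\le(C_3M+1)e_j.\tag{13}$$

Draw $x$ from $f$ and compute $a=\operatorname{loc}(x)$. If $a\in V$, keep $x$ with probability $\exp(-\theta(a))/(3A'^2)$, and otherwise discard it. By (11) and (13), this probability lies between a positive constant and 1.

Kept items lie within distance $C\ell$ of $u$, so the overall acceptance probability is between $c\ell^d$ and $C\ell^d$. Their density $\tilde f$ is therefore at least $c_0\ell^{-d}$ on $U$, for a constant $c_0>0$. On $U$ it is proportional to $\mathrm E\exp(g(x)-\theta(\operatorname{loc}(x)))$.

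By (10), $g(x)$ and $g(\operatorname{loc}(x))$ differ by at most $e_j$. Together with (13), this shows that $\log\tilde f$ varies on $U$ by at most
$$\omega=2(C_3M+2)e_j.$$

Near the two centres we have better bounds. Put $H=4C_0M$, so that $\ell/H\le nb/2$. For $x\in B(u,\ell/H)$ we have $\operatorname{hop}(u,\operatorname{loc}(x))\le n/2+C_0+1\le n$, and likewise for $v$. Hence $g(x)-\theta(\operatorname{loc}(x))$ is within $2e_j$ of $g(u)$ on $B(u,\ell/H)$, and within $2e_j$ of $g(v)-\theta(v)$ on $B(v,\ell/H)$.

**The correction.** Apply Proposition 2 to $\tilde f$ with $e=2e_j$. Choose the constant $q\ge2(C_3M+2)C_H$, which is possible because $C_H$ does not depend on $q$. We obtain
$$|\theta(v)+\log(\mu_v/\mu_u)-(g(v)-g(u))|\le5e_j.$$

Estimate each of $\mu_u,\mu_v$ by the mean of $\lceil L\zeta^{-2}\rceil$ independent scores, and put
$$\Theta(u,v)=\theta(v)+\log(\hat\mu_v/\hat\mu_u).$$
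Scores lie in $[0,1]$ and have mean at least $1/C_H$. By Hoeffding's inequality the additional error is w.o.p. at most $\zeta\le e_j$. The total error is at most $6e_j$.

Now let $\operatorname{hop}(a,a')\le Mn$. Choose centres $u,v$ within graph distance $n$ of $a,a'$ respectively, and set
$$\Delta_{j+1}(a,a')=\Delta_j(a,u)+\Theta(u,v)+\Delta_j(v,a').$$
If $\operatorname{dep}(a)\ge\rho+C_4Mnb$, then the pair is valid and the error is at most $8e_j=e_{j+1}$. This proves (12) at level $j+1$.

**Cost.** At each level, draw and locate a fresh pool of $\lceil L^2b^{-d}\zeta^{-2}\rceil$ items. Each pair needs $O(L\zeta^{-2})$ kept items and questions. A valid pair has acceptance probability at least $cb^d$, so w.o.p. the pool suffices. All pairs can share the pool, since we only take a union bound over them. There are $O(\log N)$ levels and $\zeta\ge h^\beta$, which gives the stated cost.

**The last level.** At level $J$, (12) applies whenever $\operatorname{dep}(a)\ge2\rho$. Use Proposition 4 with $\tau=\rho$, and call a landmark *safe* if $\widehat{\operatorname{dep}}(a)\ge3C_1\rho$. Safe landmarks have depth at least $2\rho$. Put $C_2=C_1(3C_1+1)+1$. Then all landmarks of depth at least $(C_2-1)\rho$ are safe.

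Let $o$ maximise $\widehat{\operatorname{dep}}$. Some landmark has depth at least $1/(2A)$. Hence, for small $\rho$,
$$\operatorname{dep}(o)\ge1/(2AC_1^2)-2\rho\ge C_2\rho.$$

Define $F(a)$ as the sum of $\Delta_J$ along a chain of safe landmarks from $o$ to $a$ that has as few steps as possible, each of graph length at most $n_J$. Put $F(a)=0$ if there is no such chain.

If $a\in\Omega_{C_2\rho}$, the segment from $o$ to $a$ lies in $\Omega_{C_2\rho}$, so all landmarks within distance $b$ of it are safe. As $n_Jb\ge\rho/(C_4M)$, there is a chain with $O(1)$ steps. By (11), the error is $O(e_J)\le h^{-\eta/2}\zeta$. $\square$

### Proof of Proposition 6

Write $w=\mathrm EW$ and $w'=\mathrm EW'$.

**Comparison with a uniform sample.** Suppose that $B(x,Lh)\subset\Omega_\rho$. In a step from $x$, the kept items in this ball form a Poisson process of intensity
$$h^{-d}wp/(4A^2)=h^{-d}(\nu+O(\xi)),\qquad\nu=\lambda/(4A^2).$$
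Define a *uniform step* by applying the partner rule to a Poisson process of constant intensity $\nu h^{-d}$ on $B(x,Lh)$. On this ball the two processes can be coupled to agree except with probability $O(\xi L^d)$.

W.o.p. at least two kept items lie in $B(x,Lh/\kappa^2)$. By (Q3), every partner then lies in $B(x,Lh/\kappa)$, whether or not the items outside $B(x,Lh)$ are included. By (Q2), those outside items are always named against such a partner. So they do not affect the set of partners, and the real and uniform steps differ by $\tilde O(\xi)$ in total variation.

By (Q1), a uniform step has the form $x\mapsto x+Z$, where $|Z|\le Lh$ and the law of $Z$ does not depend on $x$. With probability at least a constant $c>0$, the ball $B(x,\kappa h)$ contains exactly one item and this item lies in $B(x,h)$. By (Q2) it is then the only partner. Thus the law of $Z$ is at least $c$ times the uniform law on $B(0,h)$.

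Let $P$ be the averaging operator of $L$ uniform steps. Except with probability $(1-c)^L$, one of these steps comes from the uniform component. Hence, for bounded $\phi$,
$$|P\phi(x)-P\phi(y)|\le\big(C|x-y|/h+2(1-c)^L\big)\sup|\phi|.\tag{14}$$

**The effect of smoothing.** Let $x\in\Omega_{2\rho}$. Both walks stay within distance $\tilde O(h)$ of $x$ for $rL$ steps. In this region $W=\lambda/p(x)+\tilde O(h)$, because $p$ is Lipschitz. The coefficients in (6) sum to 1, so
$$W'(x)=\lambda/p(x)+\tilde O(h),\tag{15}$$
and no clipping occurs.

The two walks can be coupled to agree except with probability $\tilde O(\xi)$. When they disagree, the values of $w$ at their positions differ by $\tilde O(h)$. Therefore
$$w'(x)=Qw(x)+\tilde O(\xi h),\qquad Q=I-(I-P)^r.$$

Write $w=\lambda/p+\phi$ on $\Omega_\rho$, and put $\phi=0$ elsewhere. Then $|\phi|\le\xi$. Up to sign, $(I-P)^r(1/p)(x)$ is the expectation of an $r$-fold finite difference of $1/p$ with increments of length at most $L^2h$. The function $1/p$ is $\beta$-Hölder and $r=\lceil\beta\rceil$, so this difference is $\tilde O(h^\beta)$. Thus
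$$w'p=\lambda+p\,Q\phi+\tilde O(\xi h+h^\beta)\quad\text{on }\Omega_{2\rho}.\tag{16}$$

The operator $Q$ is a combination of $P,\dots,P^r$. By (14), $p\,Q\phi$ changes by $O(\xi b/h)=O(\xi h^{2\eta})$ over a distance of at most $b$. The remainder in (16) is $\tilde O(\xi h^{2\eta})$, since $\xi\ge h^{\beta-2\eta}$. So $f\propto w'p$ satisfies the hypothesis of Proposition 5 on $\Omega_{2\rho}$ with $\zeta=\xi h^{7\eta/4}$. Because weights are clipped, we can take $A'=16A^5$.

**The new weight.** Put $\lambda^+=w'(o)p(o)$. By (15), $\lambda^+=\lambda+\tilde O(h)$. Suppose that calibration succeeds, and let $x\in\Omega_{3C_2\rho}$. By Proposition 5 and (10), every run of $\operatorname{loc}$ gives
$$\exp\big(-F(\operatorname{loc}(x))\big)=\frac{\lambda^+}{w'(x)p(x)}\big(1+O(\xi h^{5\eta/4})\big).$$

By (15), $W'(x)/w'(x)=1+\tilde O(h)$. Hence $W^+(x)=\lambda^+/p(x)+\tilde O(h)$, again without clipping. Taking expectations gives
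$$|\mathrm EW^+(x)-\lambda^+/p(x)|=O(\xi h^{5\eta/4})\le\xi h^\eta.\qquad\square$$

### Proof of Theorem 1

We use Propositions 5 and 6 a bounded number of times. Each use multiplies the width of the excluded boundary layer by at most $3C_2$. Choose the initial width so small that all widths are admissible in these propositions and the final one is at most $\rho$.

**Accuracy for $\beta\le1$.** Since $Cb^\beta\le h^\beta$, Proposition 5 applies to $f=p$ with $\zeta=h^\beta$. With $c^*=1/p(o)$, the estimate $\exp F(\operatorname{loc}(x))$ has logarithmic error $O(h^{\beta-\eta/2})$ w.o.p. An evaluation asks $\tilde O(1)$ questions.

**Accuracy for $\beta>1$.** Calibrate $p$ with $\zeta=h^{1+\eta}$. This is allowed because $p$ is Lipschitz and $\eta<\beta-1$. The weight $\exp(-F(\operatorname{loc}(x)))$ is then accurate with $\xi=h$ and constant $p(o)\in[1/A,A]$.

Apply Proposition 6 until $\xi<h^{\beta-2\eta}$. This takes at most $\lceil\beta/\eta\rceil$ iterations, so the constant $\lambda$ stays in $[1/(2A),2A]$.

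Let $1/\hat p(x)$ be the mean of $\lceil h^{2-2\beta}\rceil$ calls to the final weight. Their values lie in an interval of length $\tilde O(h)$. By Hoeffding's inequality, the mean is w.o.p. within $\tilde O(h^\beta)$ of its expectation. With $c^*=1/\lambda$, the logarithmic error is $O(h^{\beta-2\eta})$.

**Implementation of near.** Draw a Poisson process on $\Omega\times[0,t_{\max}]$ with intensity $h^{-d}p(y)\,dy\,dt$. Locate each item once and put it in a queue belonging to the returned landmark. Cut each queue into unit time intervals.

Independent marking splits a Poisson process into independent Poisson processes (Kingman 1993). So all the pieces are independent, and each piece of queue $a$ has intensity $h^{-d}p(y)\Pr[\operatorname{loc}(y)=a]$. A call to $\operatorname{near}$ takes the first unused piece from each queue that it needs. This choice depends only on the past. Hence, until a queue runs out, the calls behave exactly like calls with fresh samples.

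W.o.p. each call to $\operatorname{near}$ returns $\tilde O(1)$ items, and the weights are nested to bounded depth. Therefore a call to a weight at $x$ causes w.o.p. $\tilde O(1)$ questions and calls to $\operatorname{near}$. It uses only queues of landmarks within distance $\tilde O(h)$ of $x$.

During construction, the outermost calls to weights occur when $p$ is thinned for calibration. The acceptance probability is at least a constant, so $n=\tilde O(b^{-d}h^{-2\beta})$ iid. items suffice w.o.p. By (1) and Chernoff bounds, w.o.p. only $\tilde O(nh^d)$ of these items lie within distance $\tilde O(h)$ of any one landmark. Thus $t_{\max}=\tilde O(nh^d)$ is enough, and filling the queues takes $\tilde O(n)$ questions.

For evaluation we store $\tilde O(h^{2-2\beta})$ further pieces in each queue, which stays within the same cost. They can be reused for different targets, since the guarantee is stated for each fixed $x$. An evaluation then asks $\tilde O(h^{2-2\beta})$ questions.

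**Total cost.** A question costs $\tilde O(b^{-2s})$ HITs. For every $\beta$, construction therefore takes w.o.p.
$$\tilde O\big(b^{-d-2s}h^{-2\beta}\big)=\tilde O\big(Nh^{\eta(d+2s)}\big)\le N$$
HITs, by (2). Evaluation takes $\tilde O(b^{-2s}h^{-2\max\{\beta-1,0\}})$ HITs. If a budget is exceeded or a queue runs out, the algorithm stops with an arbitrary output. W.o.p. this does not happen. Taking $\eta$ small in terms of $\epsilon$ gives all the stated bounds. $\square$

### Proof of Corollary 1

**The dimension.** Draw $\lfloor N^{1/4}\rfloor$ items $X_1,X_2,\dots$, submit every ordered triple $L$ times, and take the most frequent responses. For large $N$ this costs at most $N/2$ HITs. Since $s=0$, w.o.p. all obvious outliers are named.

For distinct items $a,a'$, let $\pi(a,a')$ be the fraction of items $z$ that are not named in $(a,a',z)$. Put $\pi(a,a)=0$. The number $\pi(a,a')$ lies between the empirical masses of $B(a,|a-a'|/(2\kappa))$ and $B(a,\kappa|a-a'|)$.

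Put $t=\lceil\log N\rceil$. Let $\pi^*$ be the minimum of $\max_i\pi(a_{i-1},a_i)$ over all chains of items $X_1=a_0,\dots,a_t=X_2$. Every chain has a step of length at least $|X_1-X_2|/t$. With probability tending to 1, some chain has all steps of length at most $3/t$. Empirical masses of balls converge uniformly at a polynomial rate in $N$. So by (1), with probability tending to 1,
$$c|X_1-X_2|^dt^{-d}\le\pi^*\le Ct^{-d}.$$
Rounding $-\log\pi^*/\log t$ therefore gives $d$ with probability tending to 1.

**The remaining parameters.** Let $k\ge3$ be an integer. For $i=1,\dots,k^2$, run Theorem 1 with the estimated dimension, smoothness $i/k$, budget $N'=\lfloor N/(6k^2)\rfloor$, and
$$s=0,\qquad A=\kappa=1/\gamma=1/\rho=1/\epsilon=k.$$
Evaluate each estimator at $x$ and $y$. This takes at most $N/2$ HITs in total. Let $k=k(N)\le\log N$ tend to infinity so slowly that $N'$ is large enough for all these runs in all dimensions up to $k$.

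Run $i$ gives an interval for $\log(p(x)/p(y))$, whose radius is twice the error bound of Theorem 1. Find the largest $i$ for which the first $i$ intervals intersect, and output a point of the intersection. This is the usual selection rule of Lepski.

For large $N$, the assumptions of all runs with $i\le k\beta$ hold. With probability tending to 1, all their intervals contain the true value. The output then lies in interval $\lfloor k\beta\rfloor$, whose length is $N^{-\beta/(2\beta+d)+o(1)}$. $\square$

### Proof of Theorem 2

Suppose that $p'$ is the image of $p$ under an invertible affine map $T$. Then $R'=R\circ T^{-1}$ produces the same answers. It satisfies (A1), because $T$ conjugates point reflections to point reflections. It satisfies (A2′) with a larger $\kappa$.

Conversely, suppose that the answers have the same distribution. By repeating HITs, we see that the arrays $(R(X_i,X_j,X_k))$ and $(R'(X'_i,X'_j,X'_k))$ of two infinite samples have the same law. Couple the samples so that the arrays are equal, for instance by drawing them conditionally independently given a common array. We show that almost surely $X'_i=TX_i$ for an invertible affine map $T$.

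Replace each crowd by the deterministic crowd that gives its most likely answer, with ties broken by position. The new crowds satisfy (A1) and (A2) with $s=0$, and they agree on corresponding triples of the samples.

**The correspondence preserves volume.** Run the algorithm of Corollary 1 on both samples with the same internal randomness. Use items $i,j$ as targets and the other items as its supply. The two runs are identical. Letting $N\to\infty$ gives $d=d'$ and
$$p(X_i)/p(X_j)=p'(X'_i)/p'(X'_j)\qquad\text{for all }i,j.$$

Let $\chi(x,y,z)$ indicate that $z$ is not named in $(x,y,z)$. Then
$$\mathrm I\{|z-x|<|x-y|/\kappa\}\le\chi(x,y,z)\le\mathrm I\{|z-x|\le\kappa|x-y|\}.\tag{17}$$
Average $\chi(X_i,X_j,X_k)$ over $k$ and use (1). It follows that $|X_i-X_j|$ and $|X'_i-X'_j|$ agree up to constant factors. Both samples are dense in their supports, so $X_i\mapsto X'_i$ extends to a bi-Lipschitz bijection $T:\Omega\to\Omega'$.

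The empirical measures converge weakly, so $T$ carries $p$ to $p'$. By continuity, $p'\circ T$ is proportional to $p$. Hence $T$ multiplies all volumes by the constant $\operatorname{vol}\Omega'/\operatorname{vol}\Omega$. After rescaling the second space and its crowd, we may assume that $T$ preserves volume and $p'\circ T=p$.

**It preserves a function of differences.** Let $\Phi(x,y)=\int_\Omega\chi(x,y,z)\,dz$, and define $\Phi'$ likewise. Averaging $\chi(X_i,X_j,X_k)/p(X_k)$ over $k$ gives $\Phi(X_i,X_j)=\Phi'(X'_i,X'_j)$.

The map $T$ may depend on the samples, so passing to almost all pairs needs an argument. The empirical law of the vectors $(X_{2i-1},X_{2i},\Phi(X_{2i-1},X_{2i}))$ converges weakly to the law of $(X,Y,\Phi(X,Y))$, where $X,Y$ are independent with density $p$. The same holds for the second sample. The continuous map $(x,y,t)\mapsto(Tx,Ty,t)$ carries the first empirical law to the second, and hence the first limit to the second. The second limit is concentrated on the graph of $\Phi'$. Therefore
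$$\Phi(x,y)=\Phi'(Tx,Ty)\qquad\text{for almost all }(x,y).\tag{18}$$

Put $v(z)=\int_{\mathbb R^d}\chi(0,z,w)\,dw$ and $E_t=\{z:v(z)\le t^d\}$, and define $E'_t$ likewise. By (17), both sets lie between $B(0,ct)$ and $B(0,Ct)$. By translation invariance, $\Phi(x,y)=v(y-x)$ whenever $B(x,\kappa|x-y|)\subset\Omega$.

For almost every $x$, both $x$ and $Tx$ are interior points. By (18), for almost every $x$ and all small $t$, the map $T$ takes $x+E_t$ onto $Tx+E'_t$ up to null sets.

**It is affine.** Let
$$\Sigma_t=t^{-d-2}\int_{E_t}zz^\top dz,\qquad\Sigma'_t=t^{-d-2}\int_{E'_t}zz^\top dz.$$
Along some sequence $t\to0$ these converge to positive definite matrices $\Sigma$ and $\Sigma'$, which do not depend on $x$. By Rademacher's theorem, $T$ is differentiable almost everywhere. As it preserves volume, for almost every $x$ we have
$$\Sigma'_t=t^{-d-2}\int_{E_t}(T(x+z)-Tx)(T(x+z)-Tx)^\top dz=DT(x)\,\Sigma_t\,DT(x)^\top+o(1).$$

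Thus $DT\,\Sigma\,DT^\top=\Sigma'$ almost everywhere. The bi-Lipschitz map $\Sigma'^{-1/2}\circ T\circ\Sigma^{1/2}$ and its inverse therefore have orthogonal derivatives almost everywhere. Their domains are convex, so both maps are 1-Lipschitz. The map is then a Euclidean isometry, and hence affine. So $T$ is affine as well. $\square$
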